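# How many observations guarantee almost stochastic order among several populations?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that several populations are expected to increase stochastically along a partial order. We measure the failure of this expectation by the smallest fraction $\pi$ that must be trimmed from every population to make it true. We show that $\pi$ is the value of a shortest path problem, and we determine the statistical difficulty of assessing it for every finite partial order and every ordinal or continuous response. With $n$ observations per population, the minimax error is, up to universal constants, $\min(1,\sqrt{L/n})$. Here $L$ is the logarithm of the number of chains whose size does not exceed the number of response categories. The plug-in estimator attains this rate. With fewer than a constant times $L/\pi_0^2$ observations, no test of $H_0:\pi\ge\pi_0$ is uniformly much better than one that ignores the data, even against alternatives with $\pi$ far below $\pi_0$. We give a distribution-free test that attains this sample size.

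## 1 Introduction

Let $(V,\preceq)$ be a partially ordered set with $k$ elements, and let $\mathbf P=(P_v)_{v\in V}$ be probabilities on the real line with distribution functions (d.f.'s) $F_v$. The elements of $V$ may be increasing doses, the cells of a factorial design, or several treatments and a control. We call $\mathbf P$ *ordered* if $P_u\le_{st}P_v$, that is, $F_u\ge F_v$, whenever $u\preceq v$. Isolated elements impose no constraint, so we assume throughout that every element is comparable with some other one.

Even for $k=2$, data cannot guarantee that $\mathbf P$ is ordered. If the null hypothesis is that the order fails, no test improves on rejecting at random (see [9], [2]). Álvarez-Esteban, del Barrio, Cuesta-Albertos and Matrán [2] therefore proposed, for two populations, the contamination model

$$P_v=(1-\pi)\tilde P_v+\pi P_v',\quad v\in V,\qquad (\tilde P_v)_{v\in V}\text{ ordered},\tag{1}$$

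with arbitrary probabilities $P'_v$. Equivalently, each $\tilde P_v$ is a *$\pi$-trimming* of $P_v$: a probability with $(1-\pi)\tilde P_v\le P_v$. We write $\pi(\mathbf P)$ for the least $\pi$ for which (1) holds. Rejection of $H_0:\pi(\mathbf P)\ge\pi_0$ is then a guarantee of almost stochastic order.

For two populations, $\pi(\mathbf P)=\sup_x(F_2(x)-F_1(x))$, and inference is possible at rate $n^{-1/2}$, see [2]. Del Barrio, Cuesta-Albertos and Matrán [11] computed the $L_2$-Wasserstein distance from the trimmings to the ordered pairs, which vanishes exactly when (1) holds. From it they derived a second index, $\varepsilon_{\mathcal W_2}(F_1,F_2)=\int_0^1(F_1^{-1}-F_2^{-1})_+^2\big/\int_0^1(F_1^{-1}-F_2^{-1})^2$. Later work on almost dominance, such as [5], [20], [19] and [17], also defines its indices for pairs. Tests for several samples, such as [12], address the different problem of equality against exact order.

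Model (1) keeps its meaning for any $V$. Indeed,

$$1-\pi(\mathbf P)=\max\ \mathbb P(X_u\le X_v\text{ whenever }u\preceq v),$$

the maximum being over random vectors with marginals $P_v$. One inequality follows from the quantile coupling of the $\tilde P_v$, and the other from conditioning on the event displayed. Thus $\pi(\mathbf P)$ is the least proportion of individuals who must violate monotone treatment response in the sense of Manski [18]. Example 2.2 shows that neither pairwise index controls this proportion.

In [11] an index is asked to be interpretable, computable and statistically tractable. We settle the last two points for $\pi(\mathbf P)$ on every $V$. Let the response take $m\in\{2,3,\dots\}$ ordered values, or write $m=\infty$ for an arbitrary real response. A *chain* is a totally ordered subset of $V$, possibly empty. Set

$$L=L(V,m)=\log_2\#\{\text{chains of }V\text{ with at most }m\text{ elements}\}.\tag{2}$$

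We prove that accuracy $\delta$ requires of the order of $L/\delta^2$ observations per population, and that the plug-in estimator needs no more. The constants depend neither on $V$ nor on $m$. We know of no earlier result of this kind, even for a total order.

The main contribution is the lower bound. There are two reasons to doubt it in advance. First, $L$ comes from a union bound over chains that overlap heavily. Second, in neighbouring problems the natural statistic is not optimal. The plug-in estimator of total variation, which is the index of contamination with respect to equality, can be improved by a logarithmic factor [15]. An anomalous path in a noisy planar lattice can be detected when its signal is of smaller order than the largest path sum of the noise [4], [10]. No such improvement is possible here.

We use the method of two priors with matching moments [16], and the usual expression of a $\chi^2$ distance through overlaps [1]. Random paths with small overlaps go back to [8] and were used for testing in [4]. Our proof adds two constructions. Lemma 3.1 extracts such paths from an arbitrary partial order while retaining a fixed proportion of $L$. Its extremal choice is in the spirit of the extraction of spread families in [3]. Lemma 3.2 matches first moments recursively, so that the distance between the two mixtures is essentially squared at each scale.

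Section 2 contains the formula for the index, the main theorems and the tests. The proofs of the two main theorems are deferred to the Appendix.

## 2 Main results

A *path* is a nondecreasing map $\gamma:\mathbb R\to V$ that is constant on each of finitely many intervals $(x_{i-1},x_i]$ partitioning the line. Its *mass* is $\mathbf P(\gamma)=\sum_uP_u(\gamma=u)$. We also set

$$\Psi_v(x)=\inf\Big\{\sum_uP_u\big(\{\gamma=u\}\cap(-\infty,x]\big):\ \gamma\text{ a path with all values}\preceq v\Big\}.$$

The trimmings of one law have a stochastic minimum ([2], Proposition 2.3), a fact that is the starting point of [11]. The next result, a form of shortest path duality, gives the analogue for ordered families.

**Proposition 2.1.** *We have*

$$1-\pi(\mathbf P)=\inf_\gamma\mathbf P(\gamma).\tag{3}$$

*If $\pi(\mathbf P)\le\pi<1$, the d.f.'s $\min(\Psi_v/(1-\pi),1)$ form the stochastically smallest ordered family of $\pi$-trimmings.*

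**Proof.** Write $p$ for the infimum. Resetting a path to $v$ on $(x,\infty)$ shows that

$$0\le\Psi_v(y)-\Psi_v(x)\le P_v(x,y]\quad(x<y),\qquad \Psi_v(x)+P_v(x,\infty)\ge p.$$

Also $\Psi_v\le F_v$. Hence $\Psi_v$ is the d.f. of a measure dominated by $P_v$, with total mass at least $p$. Since $\Psi_u\ge\Psi_v$ for $u\preceq v$, the d.f.'s in the statement are ordered $\pi$-trimmings whenever $0<1-\pi\le p$.

Conversely, let $(\tilde F_v)$ be ordered $\pi$-trimmings. If $v_1\preceq\dots\preceq v_h\preceq v$ and $-\infty=x_0\le\dots\le x_h=x$, then

$$\sum_iP_{v_i}(x_{i-1},x_i]\ge(1-\pi)\sum_i\big(\tilde F_{v_i}(x_i)-\tilde F_{v_i}(x_{i-1})\big)\ge(1-\pi)\tilde F_v(x).$$

Thus $\Psi_v\ge(1-\pi)\tilde F_v$, and the choice $x=\infty$ gives $p\ge1-\pi$. $\bullet$

**Example 2.2.** Let $V=\{1<\dots<k\}$ and $b>k$. Let $P_i$ have density $1/k$ on $(0,k]\setminus(i-1,i]$ and an atom of mass $1/k$ at $bi$. Every pair $i<j$ has contamination index $1/k$ and satisfies $\varepsilon_{\mathcal W_2}(F_i,F_j)\le k/b^2$. However, the path equal to $i$ on $(i-1,i]$ has mass $1/k$, so $\pi(\mathbf P)\ge1-1/k$. All pairs can be almost ordered while almost nobody can respond monotonically.

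Let $\mathcal M_m$ be the set of families supported on $\{0,\dots,m-1\}$, and $\mathcal M_\infty$ the set of all families. We observe independent samples of size $n$ from the $P_v$, and write $\hat\pi$ for the index of the empirical measures. A path $\gamma$ *collects* an observation $x$ of population $v$ if $\gamma(x)=v$. By (3), $N=n(1-\hat\pi)$ is the least number of observations collected by a path. It is found in one pass through the sorted pooled sample, since for empirical measures $\Psi_v(x)=\min_{u\preceq v}(\Psi_u(x-)+P_u\{x\})$.

**Theorem 2.3.** *There are universal constants $c,C>0$ such that, for every $V$, $m$ and $n$,*

$$c\min\Big(1,\sqrt{\tfrac Ln}\Big)\le\inf_{\tilde\pi}\sup_{\mathbf P\in\mathcal M_m}E|\tilde\pi-\pi(\mathbf P)|\le\sup_{\mathbf P\in\mathcal M_m}E|\hat\pi-\pi(\mathbf P)|\le C\min\Big(1,\sqrt{\tfrac Ln}\Big),$$

*where $\tilde\pi$ ranges over all estimators. Moreover, for $\mathbf P\in\mathcal M_m$ and $u\ge\sqrt L$,*

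$$\mathbb P\big(|\hat\pi-\pi(\mathbf P)|>18u/\sqrt n\big)\le2^{L+2}e^{-u^2/2}.\tag{4}$$

The lower bound follows from a stronger fact. The impossibility that motivated the contamination model persists until $n$ is of order $L/\pi_0^2$.

**Theorem 2.4.** *For each $\theta\in(0,1)$ there is $c_\theta>0$, depending only on $\theta$, with the following property. Let $0<\pi_0\le c_\theta$, and consider any test of level $\alpha$ for $H_0:\pi(\mathbf P)\ge\pi_0$ in the model $\mathcal M_m$.*

*a) If $n\le c_\theta L/\pi_0^2$, its power is at most $\alpha+\theta$ at some $\mathbf P\in\mathcal M_m$ with $\pi(\mathbf P)\le\theta\pi_0$.*

*b) If $n\le c_\theta L^{1-\theta}/\pi_0^2$, its power is at most $\alpha+\theta$ at some $\mathbf P\in\mathcal M_m$ with all the $P_v$ equal.*

The table gives the order of $L$ for some common designs, obtained by elementary counting.

| Design | $m$ categories | Real response |
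|---|---|---|
| $k-1$ treatments and a control | $\log k$ | $\log k$ |
| $k$ increasing doses | $m\log(ek/m)$, for $m\le k$ | $k$ |
| two factors with $a$ levels each | $m\log(ea/m)$, for $m\le a$ | $a$ |
| $d\ge2$ binary factors | $d\log m$, for $m\le d$ | $d\log d$ |

For binary responses, $L$ is always of order $\log k$, the cost of a Bonferroni correction over pairs. For $k$ doses and a continuous response, the size of *each* sample must grow linearly in $k$.

We turn to the calibration of tests. Give each $v\in V$, independently, a $\mathrm{Bin}(n,p)$ number of independent uniform points on $(0,1)$. Let $\Lambda_{n,p}$ be the least number of these points collected by a path with at most $m$ values.

**Proposition 2.5.** *Let $\mathbf P\in\mathcal M_m$ and $p=1-\pi(\mathbf P)$.*

*a) $\mathbb P(N\ge j)\le\mathbb P(\mathrm{Bin}(nk,p/k)\ge j)$ for every integer $j>np+1$.*

*b) $N\ge_{st}\Lambda_{n,p}$. If $m=\infty$, then for each $p$ equality in law holds for some family with index $1-p$.*

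**Proof.** The number of observations collected by a fixed path $\gamma$ is at least $N$. It is a sum of $nk$ independent Bernoulli variables, with mean $n\mathbf P(\gamma)$. By Hoeffding's theorem [14], if $j$ exceeds the mean by at least one, the probability that such a sum reaches $j$ is at most that for the binomial law with the same number of trials and the same mean. Letting $\mathbf P(\gamma)\downarrow p$ gives a).

For b), use (1) to generate each observation from $P_v$, with probability $p$, as $\tilde F_v^{-1}(U)$ with $U$ uniform. A minimizing path may be taken with at most $m$ values, say $v_i$ on $(x_{i-1},x_i]$ for $1\le i\le h$. It collects those observations of $v_i$ with

$$U\in(a_i,b_i]:=(\tilde F_{v_i}(x_{i-1}),\tilde F_{v_i}(x_i)].$$

Here $a_1=0$, $b_h=1$ and $a_{i+1}\le b_i$. With $u_0=0$ and $u_i=\max_{j\le i}b_j$ we have $(u_{i-1},u_i]\subset(a_i,b_i]$, and so $N\ge\Lambda_{n,p}$.

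For equality, take $P_v=pU(0,1)+(1-p)\delta_{2}$ if $v$ is minimal, and $P_v=pU(0,1)+(1-p)\delta_{-2}$ otherwise. Any path can be changed outside $(0,1]$ so as to start at a minimal element and end at a maximal one. It then avoids all the atoms. $\bullet$

Let $j_\alpha$ be the least integer $j>n(1-\pi_0)+1$ with $\mathbb P(\mathrm{Bin}(nk,(1-\pi_0)/k)\ge j)\le\alpha$. We propose to

$$\text{reject } H_0:\pi(\mathbf P)\ge\pi_0\quad\text{if}\quad N\ge j_\alpha.\tag{5}$$

By a), this test has level $\alpha$ for every $n$, with no assumption on supports, moments or ties. Chebyshev's inequality gives $j_\alpha\le n(1-\pi_0)+\sqrt{n/\alpha}+2$. By (4), the power is therefore at least $1-\alpha$ whenever $\pi(\mathbf P)\le\pi_0-\delta$ and $n\ge C_\alpha L/\delta^2$. This matches Theorem 2.4 a).

Part b) calibrates the goodness of fit test for $\pi(\mathbf P)\le\pi_0$, which rejects when $N$ falls below the $\alpha$-quantile of $\Lambda_{n,1-\pi_0}$. For a total order, a known identity ([6], [13], [7]) gives the limit of this law.

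**Corollary 2.6.** *Let $V=\{1<\dots<k\}$, $m=\infty$ and $0<p\le1$. Let $W_p$ be a $k\times k$ Hermitian matrix with independent entries on and above the diagonal, $N(0,1-p)$ on it and standard complex normal above it. Then, as $n\to\infty$,*

$$(np-\Lambda_{n,p})/\sqrt{np}\ \to_w\ \lambda_{\max}(W_p).$$

**Proof.** Put $\Gamma(f)=\sup_{0=x_0\le\dots\le x_k=1}\sum_i(f_i(x_i)-f_i(x_{i-1}))$. Let $B$ be a standard Brownian motion in $\mathbb R^k$ and $B^0(x)=B(x)-xB(1)$. By Donsker's theorem the left side converges to $\Gamma\big(B^0(x)+\sqrt{1-p}\,xB(1)\big)$. Equation (9) of [7] states that $(\Gamma(B),B(1))$ has the law of $(\lambda_{\max}(W_0),\operatorname{diag}W_0)$. By conditioning, $\Gamma(B^0(x)+xz)$ has the law of $\lambda_{\max}(W_1+\operatorname{diag}z)$ for almost every $z$, and by continuity for every $z$. Take $z=\sqrt{1-p}\,B(1)$. $\bullet$

For $k=2$ and $p=1$ the limit has tail $e^{-x^2}$, which is Smirnov's law.

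We have not optimized constants, and we treat equal sample sizes only. When power is required only at exactly ordered families, Theorem 2.4 b) and (5) determine the sample size up to a factor $L^{o(1)}$. We leave that factor open.

## 3 Appendix

Throughout, $C$ denotes a universal constant. We note that $k\le2^L$, and that a chain counted in (2) has at most $L$ elements, because all its subsets are counted too.

**Proof of (4).** We may assume $u<\sqrt n$. Put $p=1-\pi(\mathbf P)$. Bernstein's inequality, applied along fixed paths with $\mathbf P(\gamma)\le1$ and $\mathbf P(\gamma)\downarrow p$, gives $\mathbb P(N>np+18u\sqrt n)\le e^{-u^2/2}$.

For the other tail we bound $\Lambda_{n,p}$. In each population, replace the $n$ trials by a Poisson number of trials with mean $n-u\sqrt n$. Outside an event of probability at most $ke^{-u^2/2}$, this only removes points. The new points form independent Poisson processes on $(0,1)$ with rate $t=p(n-u\sqrt n)$.

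Fix a chain with $h\le m$ elements, so that $h\le L\le u^2$, and cut $(0,1)$ into $h$ equal cells. For each element of the chain and each cell, let $Y$ be the supremum of the absolute value of the centred Poisson process started at the left end of the cell. These variables are independent. For $\beta=u/\sqrt n<1$, Doob's $L_2$ inequality gives

$$Ee^{2\beta Y}\le8\exp\big(\tfrac th(e^{2\beta}-1-2\beta)\big)\le8e^{5u^2/h}.$$

The pairs (element, cell) used by a path in this chain lie on one of at most $4^h$ lattice paths, each with fewer than $2h$ sites. The path collects at least $t-2\sum Y$ points, the sum being over those sites. Hence some path in the chain collects fewer than $t-17u\sqrt n$ points with probability at most

$$4^h8^{2h}e^{10u^2-17u^2}\le e^{-u^2}.$$

We sum over the $2^L$ chains and use $t\ge np-u\sqrt n$ and Proposition 2.5 b). $\bullet$

The lower bounds rest on the following decomposition. We write $S\prec S'$ if every element of $S$ is strictly below every element of $S'$.

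**Lemma 3.1.** *There are universal constants $C_0,\kappa_0>0$ with the following property. Let $Q$ be a finite partially ordered set, $\rho\ge\sqrt2$ and $r\ge1$. Suppose that $\sum_{\mathcal C}\rho^{-|\mathcal C|}\ge\rho^r$, the sum being over all chains of $Q$. Then there are nonempty subsets $S_1\prec\dots\prec S_q$, positive integers $\ell_j$ with $\sum_j\ell_j\ge r/30$, and random nondecreasing sequences $\gamma_j$ of length $\ell_j$ in $S_j$, such that*

$$E\rho^{\kappa\,\#\{x:\,\gamma_j(x)=\gamma_j'(x)\}}\le1+C_0\kappa/\ell_j,\qquad0\le\kappa\le\kappa_0,\tag{6}$$

*where $\gamma_j'$ is an independent copy of $\gamma_j$.*

**Proof.** For $S\subset Q$, let $Z(S)$ be the sum of $\rho^{-|\mathcal C|}$ over the chains of $S$, and let $H(S)=\log_\rho Z(S)$. Put $g(x)=\min(x,\sqrt x)$, which is nondecreasing and 1-Lipschitz. Choose nonempty sets $S_1\prec\dots\prec S_q$, in any number, maximizing

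$$\sum_j\big[H(S_j)+g(H(S_j))-1\big].\tag{7}$$

Comparison with the single set $Q$ shows that the maximum is at least $r$. Hence $\sum_jH(S_j)\ge r/2$. No term in (7) is negative, so $H(S_j)\ge1/2$. We fix $S=S_j$, write $H=H(S)$, and construct a sequence of length at least $H/15$.

If $H<15$, take a single uniform element of $S$. From $\rho^{1/2}\le Z(S)\le e^{|S|/\rho}$ we get $|S|\ge\frac12\rho\ln\rho$. The left side of (6) is then $1+(\rho^\kappa-1)/|S|\le1+2\kappa$ for $\kappa\le1$.

Assume now $H\ge15$. Put $S_v=\{u\in S:u\succ v\}$ and $\tau(v)=H-H(S_v)$, an increasing function of $v\in S$. We add a formal least element $t_0$, with $S_{t_0}=S$ and $\tau(t_0)=0$. We claim that

$$\emptyset\ne G\subset S_t\ \text{ and }\ \tau\le x\text{ on }G\quad\Longrightarrow\quad H(G)\le x-\tau(t)+3.\tag{8}$$

A chain of $G$ that contains no maximal element of $G$ can be extended by one, and this operation is injective. So the chains ending at a maximal element of $G$ have total weight at least $Z(G)/(1+\rho)$. Such a chain, ending at $u$, can be continued by any chain of $S_u$, and $S_u$ is disjoint from $G$. The resulting chains of $S_t$ are therefore distinct, and $Z(S_t)\ge Z(G)\rho^{H-x}/(1+\rho)$. Since $1+\rho\le\rho^3$, (8) follows.

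Draw a chain $\mathcal C$ of $S$ with probability $\rho^{-|\mathcal C|}/Z(S)$. For each integer $x\in[H/3,2H/3]$, let $\gamma(x)$ be the first element of $\mathcal C$ with $\tau>x$. The number $\ell$ of these integers lies between $H/4$ and $H$. By (8), the probability that $\tau\le2H/3$ on all of $\mathcal C$ is at most $\rho^{3-H/3}\le1/2$. Thus $\gamma$ is defined at all $\ell$ points with probability at least $1/2$.

Let $X$ be a nonempty set of these integers. We bound the probability that $\gamma$ takes prescribed values on $X$, assuming it is positive. Let $t_1\prec\dots\prec t_h$ be the distinct values. Let $x_i$ and $x_i'$ be the first and last points of $X$ at which $t_i$ is prescribed, so that $\tau(t_i)>x_i'$. Define

$$G_i=\{v\in S:\ t_i\prec v\prec t_{i+1},\ \tau(v)\le x_{i+1}\}\quad(0\le i<h),\qquad G_h=S_{t_h}.$$

Put $H_i=H(G_i)$ and $\Delta=H-\sum_{i=0}^hH_i$. Chains of the successive $G_i$ can be concatenated, so $\Delta\ge0$. On the event considered, $\mathcal C$ consists of $t_1,\dots,t_h$ and a chain from each $G_i$. The probability of the event is therefore at most $\rho^{-h-\Delta}$.

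We bound $h+\Delta$ from below in two steps. First, replacing $S$ by the nonempty $G_i$ cannot increase (7), which gives

$$\sum_{i=0}^hg(H_i)\le g(H)+\Delta+h.\tag{9}$$

Second, set $x_0'=0$, $x_{h+1}=H$ and $d_i=x_{i+1}-x_i'$. Then $H_h\le d_h$, and $H_i\le d_i+3$ for $i<h$ by (8). Since $H=\sum_{i=0}^hd_i+\sum_{i=1}^h(x_i'-x_i)$, we obtain

$$\sum_{i=0}^h(d_i-H_i)_++\sum_{i=1}^h(x_i'-x_i)\le\Delta+3h.\tag{10}$$

The set $X$ cuts $[0,H]$ into gaps, all of length at least one. Those inside $[x_i,x_i']$ have total length $x_i'-x_i$, and the others have lengths $d_i$. As $g(d_i)\le g(H_i)+(d_i-H_i)_+$, (9) and (10) yield

$$\sum_{\text{gaps}}\sqrt{\text{length}}\ \le\ \sqrt H+4(h+\Delta).$$

The two outer gaps have length at least $H/3$, and $(2/\sqrt3-1)/4>1/26$. Hence the probability of the prescribed values is at most

$$\rho^{-\sqrt H/26}\prod_{\text{inner gaps}}\rho^{-\sqrt{\text{length}}/4}.\tag{11}$$

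Let $\gamma_j$ be $\gamma$ conditioned to be defined at all $\ell$ points. This at most doubles (11). With $y=\rho^\kappa-1$, the left side of (6), minus one, equals

$$\sum_{X\ne\emptyset}y^{|X|}\,\mathbb P(\gamma_j=\gamma_j'\text{ on }X)\le2Hy\rho^{-\sqrt H/26}\sum_{i\ge0}\Big(y\sum_{d\ge1}\rho^{-\sqrt d/4}\Big)^i.$$

For $\kappa\le1/52$ we have $y\le C\kappa\rho^{1/26}$. Since $\rho\ge\sqrt2$, the ratio of the geometric series is at most $C\kappa$, which is below $1/2$ if $\kappa_0$ is small. The whole expression is then at most $C\kappa H\rho^{-(\sqrt H-1)/26}\le C_0\kappa/H\le C_0\kappa/\ell$. $\bullet$

We now apply the lemma to $V$. Let $Q$ and $Q'$ be obtained from $V$ by deleting, respectively, the maximal and the minimal elements. A chain of $V$ consists of a chain of $Q$ and at most one maximal element, and every maximal element belongs to $Q'$. Hence $L\le L(Q,m)+L(Q',m)$. Reversing both the order of $V$ and that of the responses leaves the problem unchanged, so we may assume $L':=L(Q,m)\ge L/2$. Set

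$$r=\min(m,L')\ge1,\qquad\rho=2^{L'/(2r)}\ge\sqrt2.$$

The $2^{L'}=\rho^{2r}$ chains counted by $L'$ have at most $r$ elements each, so Lemma 3.1 applies. Let $T$ be the largest power of two not exceeding $\max(1,r/30)$. Then

$$2T\le m,\qquad T\le L,\qquad T\ln\rho\ge L/C.\tag{12}$$

Shortening a sequence preserves (6). By shortening or discarding sequences we may assume $\sum_j\ell_j=T$. Divide $\{0,\dots,T-1\}$ into consecutive intervals of lengths $\ell_j$. The $j$-th one contains a dyadic interval $J_j$ with $\ell_j/4\le|J_j|\le\max(1,\ell_j/2)$. We shorten $\gamma_j$ once more, to length $|J_j|$. Thus $\sum_j|J_j|\ge T/4$, and $|J_j|<T$ if $T\ge2$.

Fix $0<\eta\le1/2$. For a set of *holes* $A\subset Q\times\{0,\dots,T-1\}$, define $\mathbf P^A\in\mathcal M_m$ by

$$P_v^A\{x\}=\frac{1-\eta1_A(v,x)}{2T},\qquad P_v^A\{T+x\}=\frac{1+\eta1_A(v,x)}{2T},\qquad0\le x<T.$$

Let $\operatorname{val}(A)$ be the largest number of holes $(v,x)$ with $\gamma(x)=v$, over all paths $\gamma$. From $T$ onwards a path can stay at a maximal element of $V$, which has no holes. So (3) gives

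$$\pi(\mathbf P^A)=\eta\operatorname{val}(A)/(2T).\tag{13}$$

Suppose for the moment that the sample sizes are independent Poisson variables with mean $n'$. The category counts are then independent Poisson variables, two for each *site* $(v,x)$. Write $\mu_A$ for their joint law, averaged over $A$ when $A$ is random. For fixed $A$ and $A'$, direct computation gives

$$\int\frac{d\mu_A}{d\mu_\emptyset}\frac{d\mu_{A'}}{d\mu_\emptyset}\,d\mu_\emptyset=\rho^{\kappa|A\cap A'|},\qquad\kappa:=\frac{n'\eta^2}{T\ln\rho}.\tag{14}$$

Let $\|\cdot\|$ denote the $L_1$ norm of a signed measure. If $A$ is random and $A'$ is an independent copy, (14) implies

$$\|\mu_A-\mu_\emptyset\|^2\le E\rho^{\kappa|A\cap A'|}-1.\tag{15}$$

**Lemma 3.2.** *For each $\theta\in(0,1)$ there is $\kappa_\theta>0$, depending only on $\theta$, such that for $\kappa\le\kappa_\theta$ there are random sets $A^+$ and $A^-$ with*

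$$\operatorname{val}(A^+)\ge T/8,\qquad\operatorname{val}(A^-)\le\theta T/8,\qquad\|\mu_{A^+}-\mu_{A^-}\|\le\theta.$$

*If $\kappa\le\kappa_\theta T^{-\theta}$, one can take $A^-=\emptyset$.*

**Proof.** Suppose first that $T$ is bounded by a function of $\theta$. Take $A^-=\emptyset$, and let $A^+$ be the union of the graphs of independent $\gamma_j$, each run on $J_j$. Then $\operatorname{val}(A^+)\ge T/4$. By (6) and (15) the distance is at most $T\sqrt{C_0\kappa}$, which proves both claims. We may therefore assume that $T$ is large in terms of $\theta$.

*The construction.* Let $w$ be the least power of two with $w\ge32/\theta$, and put $w_d=2^dw$. Write $T=M_1\cdots M_D$, where $M_d=w_d^2$ for $d<D$ and $w_D^2\le M_D<4w_D^4$. Put $R_0=1$ and $R_d=M_1\cdots M_d$. We say that $j$ has *level* $d$ if $R_{d-1}\le|J_j|<R_d$.

A *$d$-square* is a product $I\times I'$ of dyadic subintervals of $\{0,\dots,T-1\}$ of length $R_d$. For $d\ge1$ it has $M_d^2$ *children*, which are $(d-1)$-squares indexed by $(a,b)\in\{0,\dots,M_d-1\}^2$. Its sites are the pairs $(v,x)$ with $x\in I'$ and $v\in S_j$, for some $j$ of level at most $d$ with $J_j\subset I$. They are the disjoint union of the sites of its children and the sets $S_j\times I'$ with $J_j\subset I$ and $j$ of level exactly $d$. There are at most $M_d$ such indices $j$.

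We define two random ways, positive and negative, of filling a square with holes. A $0$-square has no sites and stays empty. For $d\ge1$, draw $s$ uniformly from $\{0,\dots,w_d-1\}$.

- In a *negative* square, child $(a,b)$ is positive if $a+b\equiv s\pmod{w_d}$, and negative otherwise.
- In a *positive* square, child $(a,b)$ is positive if $b-a\equiv s\pmod{w_d}$, and negative otherwise. In addition, for each $j$ of level $d$ with $J_j\subset I$, run a new independent copy of $\gamma_j$ on the interval $J_j-\min I+\min I'+sR_{d-1}$. Each point $(\gamma_j(x),x)$ with $x\in I'$ becomes a hole.

Given their signs, the children are filled independently. Let $A^+$ and $A^-$ be the positive and negative fillings of the unique $D$-square.

*The value of $A^+$.* In a positive $d$-square, follow the children $(a,a+s)$ with $a<M_d-s$, all of which are positive. If the $a$-th subinterval of $I$ lies in an interval $J_j$ of level $d$, use the corresponding $R_{d-1}$ holes of $\gamma_j$. Otherwise, continue recursively inside the child. The holes selected lie on one path, because the $S_j$ are ordered as the $J_j$ are.

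At each square visited we discard a portion of $I$ of length $sR_{d-1}\le R_dw_d/M_d$. At most $T/R_d$ of the $d$-squares are visited. Therefore

$$\operatorname{val}(A^+)\ge\frac T4-T\sum_{d=1}^D\frac{w_d}{M_d}.\tag{16}$$

The sum is at most $\sum_d1/w_d\le1/w$, so $\operatorname{val}(A^+)\ge T/8$.

*The value of $A^-$.* Represent a hole $(v,x)$ with $v\in S_j$ by the point $(\min J_j,x)$. The holes on a path give points with distinct second coordinates, all lying on one up-right lattice path. Only positive squares create holes, and the $D$-square is negative. So each of these points lies in a positive child of a negative square.

The lattice path meets at most $2T/R_d$ of the $d$-squares. Inside one of them, the children that it meets have distinct values of $a+b\in[0,2M_d)$. If the square is negative, at most $2M_d/w_d$ of these children are positive. Each child contains at most $R_{d-1}$ of our points. Hence

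$$\operatorname{val}(A^-)\le\sum_d\frac{2T}{R_d}\,\frac{2M_d}{w_d}\,R_{d-1}\le\frac{4T}w\le\frac{\theta T}8.$$

*The distance.* Let $\delta_d$ be the largest $L_1$ distance, over all $d$-squares, between the laws of the counts on the sites of the square under the two fillings. Then $\delta_0=0$.

Fix a $d$-square. For a set $U$ of children, let $\nu_U$ be the law of the counts on the sites of all the children when exactly those in $U$ are positive. Switch the members of $U$ from negative to positive one at a time. The $i$-th increment is the product of two factors. One is a signed measure of norm at most $\delta_{d-1}$ on the child being switched. The other is a law on the remaining children, within $(i-1)\delta_{d-1}$ of the one in which all of them are negative. It follows that

$$\Big\|\nu_U-\nu_\emptyset-\sum_{B\in U}(\nu_{\{B\}}-\nu_\emptyset)\Big\|\le\binom{|U|}2\delta_{d-1}^2\le\tfrac12M_d^4\delta_{d-1}^2.$$

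Under either filling, each child is positive with probability $1/w_d$. The sum on the left thus has the same mean in both cases, and cancels when we subtract. Given $s$, removing the holes of one $\gamma_j$ of level $d$ changes the law by at most $\sqrt{C_0\kappa/R_{d-1}}$, by (6) and (15). We conclude that

$$\delta_d\le M_d^4\delta_{d-1}^2+M_d\sqrt{C_0\kappa/R_{d-1}}.\tag{17}$$

Here $M_d\le4w^416^d$ and $R_{d-1}\ge2^{d(d-1)}$. Put $\zeta=2^{-41}w^{-16}$. If $\kappa_\theta$ is small, the last term in (17) is at most $\frac12\zeta2^{-16d}$ for every $d$. If $\delta_{d-1}\le\zeta2^{-16(d-1)}$, the first term obeys the same bound. By induction, $\delta_D\le\zeta\le\theta$. This proves the first claim.

*The case $A^-=\emptyset$.* Now take $D=\lceil2/\theta\rceil$, and let $K$ be the least power of two with $K\ge8D$. As $T$ is large, we can write $T=M_1\cdots M_D$ with powers of two satisfying $K\le M_d\le M:=2T^{1/D}$. Put $w_d=M_d/K$. We use the positive filling with one change: the children $(a,a+s)$ are positive, and all the others are left empty. The bound (16) still holds and gives $\operatorname{val}(A^+)\ge T/8$.

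Let $1+\chi_d$ be the largest value of $E\rho^{\kappa|A\cap A'|}$ for two independent fillings of a $d$-square, so that $\chi_0=0$. Condition on the two shifts. Each $j$ of level $d$ contributes a factor of at most $1+C_0\kappa$, by (14), the Cauchy–Schwarz inequality and (6). The children contribute only if the shifts coincide. Hence

$$1+\chi_d\le(1+C_0\kappa)^{M_d}\Big(1+\frac{(1+\chi_{d-1})^{M_d}-1}{w_d}\Big).$$

As long as $C_0M\kappa\le1/2$ and $M\chi_{d-1}\le1$, this gives $\chi_d\le2C_0M\kappa+4K\chi_{d-1}$. The hypothesis implies $\kappa M^2\le4\kappa_\theta$. For small $\kappa_\theta$, induction then shows that $\chi_d\le2C_0(4K)^dM\kappa\le\theta^2/M$ for all $d\le D$. An application of (15) completes the proof. $\bullet$

**Proof of Theorem 2.4.** For a), take $\eta=16\pi_0$ and $n'=2c_\theta L/\pi_0^2\ge2n$. If $c_\theta$ is small, then $\eta\le1/2$ and, by (12), $\kappa\le Cc_\theta\le\kappa_\theta$. Lemma 3.2 and (13) give

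$$\pi(\mathbf P^{A^+})\ge\pi_0,\qquad\pi(\mathbf P^{A^-})\le\theta\pi_0.$$

Since $\pi_0\le c_\theta$, we have $n'\ge(2/c_\theta)\log_2k$. The probability that some Poisson sample has fewer than $n$ elements is thus at most $ke^{-n'/8}\le\theta/4$, for small $c_\theta$.

Apply the given test to $n$ observations chosen at random from each Poisson sample, and accept if some sample is too small. This changes every rejection probability by at most $\theta/4$. The rejection probabilities of the new test under $\mu_{A^+}$ and $\mu_{A^-}$ differ by at most $\theta/2$. So the mean power of the original test at $\mathbf P^{A^-}$ is at most $\alpha+\theta$, which proves a).

For b), suppose first that $L^{1-\theta}\ge\log_2k$. Repeat the argument with $n'=2c_\theta L^{1-\theta}/\pi_0^2$. By (12), $\kappa\le Cc_\theta L^{-\theta}\le\kappa_\theta T^{-\theta}$, so we can take $A^-=\emptyset$. All the populations in $\mathbf P^\emptyset$ are equal.

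If instead $L^{1-\theta}<\log_2k$, then $L^{1-\theta}<L(V,2)$, and we run the proof of a) in the submodel $\mathcal M_2$. There $T=1$, and again we can take $A^-=\emptyset$. $\bullet$

**Proof of Theorem 2.3.** The upper bound follows by integrating (4). For the lower bound, take $\theta=1/4$ and $\pi_0=\min(c_\theta,\sqrt{c_\theta L/n})$. Suppose that some $\tilde\pi$ had maximal risk at most $\pi_0/16$. By Markov's inequality, the test that rejects when $\tilde\pi<5\pi_0/8$ would have level $1/6$, and power at least $5/6$ wherever $\pi(\mathbf P)\le\pi_0/4$. This contradicts Theorem 2.4 a). $\bullet$

## References

[1] Addario-Berry, L., Broutin, N., Devroye, L. and Lugosi, G. (2010). On combinatorial testing problems. *Ann. Statist.* 38.

[2] Álvarez-Esteban, P.C., del Barrio, E., Cuesta-Albertos, J.A. and Matrán, C. (2014). A contamination model for approximate stochastic order: extended version. arXiv:1412.1920.

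[3] Alweiss, R., Lovett, S., Wu, K. and Zhang, J. (2021). Improved bounds for the sunflower lemma. *Ann. of Math.* 194.

[4] Arias-Castro, E., Candès, E.J., Helgason, H. and Zeitouni, O. (2008). Searching for a trail of evidence in a maze. *Ann. Statist.* 36.

[5] Baíllo, A., Cárcamo, J. and Mora-Corral, C. (2024). Tests for almost stochastic dominance. arXiv:2403.15258.

[6] Baryshnikov, Y. (2001). GUEs and queues. *Probab. Theory Relat. Fields* 119.

[7] Benaych-Georges, F. and Houdré, C. (2013). GUE minors, maximal Brownian functionals and longest increasing subsequences. arXiv:1312.3301.

[8] Benjamini, I., Pemantle, R. and Peres, Y. (1998). Unpredictable paths and percolation. *Ann. Probab.* 26.

[9] Berger, R.L. (1988). A nonparametric, intersection-union test for stochastic order. In *Statistical Decision Theory and Related Topics IV*, Springer.

[10] Chatterjee, S. and Zeitouni, O. (2018). Thresholds for detecting an anomalous path from noisy environments. *Ann. Appl. Probab.* 28.

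[11] del Barrio, E., Cuesta-Albertos, J.A. and Matrán, C. (2017). An optimal transportation approach for assessing almost stochastic order. arXiv:1705.01788.

[12] El Barmi, H. and McKeague, I.W. (2013). Empirical likelihood-based tests for stochastic ordering. *Bernoulli* 19.

[13] Gravner, J., Tracy, C.A. and Widom, H. (2001). Limit theorems for height fluctuations in a class of discrete space and time growth models. *J. Stat. Phys.* 102.

[14] Hoeffding, W. (1956). On the distribution of the number of successes in independent trials. *Ann. Math. Statist.* 27.

[15] Jiao, J., Han, Y. and Weissman, T. (2018). Minimax estimation of the $L_1$ distance. *IEEE Trans. Inform. Theory* 64.

[16] Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields* 113.

[17] Light, B. (2026). Tractable relaxations of multivariate stochastic dominance via optimal transport and CVaR. arXiv:2607.29560.

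[18] Manski, C.F. (1997). Monotone treatment response. *Econometrica* 65.

[19] Müller, A. and Wiesel, J. (2026). Almost stochastic dominance via optimal transport. arXiv:2607.28215.

[20] Rioux, G., Nitsure, A., Rigotti, M., Greenewald, K. and Mroueh, Y. (2024). Multivariate stochastic dominance via optimal transport and applications to models benchmarking. arXiv:2406.06425.
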